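# The Worst-Case Accuracy of the Edit Distance Recursion in Minimum Bayes Risk Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum Bayes Risk decoding of lattices is commonly done with a recursion due to Xu, Povey, Mangu and Zhu, which computes an upper bound on the expected edit distance. We study how loose this bound can be. We construct lattices with sentences of $n$ words, over a vocabulary of size $n^{o(1)}$, in which any two sentences are within $o(n)$ edits, yet the recursion reports at least $(1/2-o(1))n$ errors for every hypothesis. After one path is added, every minimizer of the bound has true risk at least $(1/2-o(1))n$, although the optimum is $o(n)$. Conversely, suppose the expected error rate is at most $\rho$, where $1/\rho$ is polylogarithmic in $n$. We prove that the reported rate is at most $\rho(\log n)^{2/3+o(1)}$ on every lattice, and at most $\rho(\log n)^{1/2+o(1)}$ on lattices with polylogarithmically many nodes per word position. The exponent $1/2$ is optimal.

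*Keywords:* Speech Recognition, Minimum Bayes Risk Decoding, Edit Distance, Online Alignment

## 1. Introduction

A recognizer that is scored by its word errors should output the hypothesis $R$ that minimizes the Bayes Risk

$$L(\mathcal L,R)=\sum_W P(W|\mathcal L)\,d(W,R), \tag{1}$$

where $\mathcal L$ is a lattice of alternative sentences and $d$ is the Levenshtein distance with unit costs. The sum may have exponentially many terms. Xu et al. [18] replaced it with a quantity $\hat L(\mathcal L,R)$ computed in one pass over the lattice, and gave a decoder that iteratively reduces $\hat L$. Their method is the Minimum Bayes Risk (MBR) decoder of the Kaldi toolkit [14].

They proved that $\hat L\ge L$, and concluded from experiments that the two can be treated as equal on speech lattices. This leaves open what the method guarantees. In particular, if some hypothesis has a very low expected Word Error Rate, must the recursion report a low rate, and must minimizing $\hat L$ give an accurate transcript?

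In this paper we show that the answer to both questions is no, even when the lattice is a sequence of independent two-way choices. We then prove upper bounds. For narrow lattices they match our construction, and locate the error rate below which the method is reliable at $(\log n)^{-1/2+o(1)}$.

In Section 2 we recall the recursion and discuss previous work. In Section 3 we state our results. In Section 4 we describe the lattices on which the recursion fails, and in Section 5 we explain our approach to upper bounds. Section 6 concludes. Appendix A proves the lower bounds, Appendix B proves the upper bound for arbitrary lattices, and Appendix C sharpens it for narrow ones.

## 2. Methods for computing the Bayes Risk

A lattice is a finite acyclic graph with one start node and one end node. Each arc $e$ has a source node $\mathrm{src}(e)$, a positive weight, and a label $\mathrm{lab}(e)$ that is a word or is empty. The posterior of a path is proportional to the product of its weights. A path can be sampled backwards from the end node, leaving each node $v$ through an incoming arc $e$ with the appropriate probability $P(e|v)$.

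Write $R(p,q]$ for words $p+1$ to $q$ of $R$. The recursion sets $\alpha'(\text{start},q)=q$ and

$$\alpha'(v,q)=\sum_{e\text{ into }v}P(e|v)\min_{0\le p\le q}\Big\{\alpha'(\mathrm{src}(e),p)+d\big(\mathrm{lab}(e),R(p,q]\big)\Big\}, \tag{2}$$

and returns $\hat L(\mathcal L,R)=\alpha'(\text{end},|R|)$. Equation (2) is the three-way recursion of [18] unrolled, using $\alpha'(v,q)\le\alpha'(v,q-1)+1$. We set its tie-breaking constant $\delta$ to zero throughout.

The recursion must align each arc without knowing which arcs precede it. Figure 1 shows the effect. The lattice has two equally likely sentences, "A" and "A B A", which share their last arc. Both are one edit from the hypothesis "A B", so $L=1$. However the shared arc is aligned, the average cost is 2, so $\hat L=2$.

*Figure 1: Example of the recursion exceeding the Bayes Risk*

| Words of "A B" given to the shared arc | Cost for "A" | Cost for "A B A" | Average |
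|---|---|---|---|
| A B | 1 | 3 | 2 |
| B | 2 | 2 | 2 |
| none | 3 | 1 | 2 |

Word error minimization began with N-best lists [17] and was carried over to lattices by methods such as Consensus [11]. The risk (1) can be computed exactly, in time that may be exponential [6, 10, 12]. It can also be estimated by sampling [6, 16]. None of these results bounds the error of (2), and we know of no published worst-case analysis of it.

Read from right to left, (2) is an online alignment problem. The random walk of Chakraborty, Goldenberg and Koucký [7] aligns strings at distance $k$ online at cost $O(k^2)$, with constant probability. Online alignment can also be viewed as a metrical task system whose state is the offset between the strings. Such systems on $n$ states have competitive ratio $O(\log^2 n)$ [5], and on every $n$-point space the ratio is $\Omega(\log n)$ [4]. A sublogarithmic bound therefore cannot be read off from that theory.

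Our proofs borrow several ideas. In the lower bound, an online method pays separately at each scale while the offline costs add like a random walk. The same accounting appears in the lower bound of Peserico and Scquizzato for matching on a line [13], and strings built by recursive substitution appear in [1]. In the upper bounds we compare a hidden variable with a posterior sample of it, as Russo and Van Roy do [15], and we chain mutual information across resolutions, as in [2]. We also use a dyadic form of the square-function estimates for affine approximation [8], a potential of the optimized certainty equivalent type [3], and the martingale energy inequality [9]. We prove the versions that we need.

## 3. Our results

Throughout, $n\ge16$, $0<\rho\le1$, $\log$ is to base 2, and

$$\Lambda=\log\frac{\log n}{\rho}.$$

Thus $\Lambda=O(\log\log n)$ when $1/\rho$ is polylogarithmic in $n$. The letter $C$ denotes an absolute constant that may change from line to line.

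Follow a path backwards from the end node. Let $s_t$ be the node reached just after its $t$-th word, or the start node if it has fewer than $t$ words. The *width* $w$ of the lattice is the largest number of values that any one $s_t$ can take. For a word-synchronous lattice this is the largest number of nodes at one word position. It can exceed the usual lattice depth when the paths through a node differ in word count.

A *phrase network* is a sequence of fixed words and *slots*. Each slot independently offers two equally likely phrases, which have the same length and no word in common. Its width is at most 2.

**Theorem 1.** *There is a constant $c_0>0$ such that, whenever $\Lambda\le c_0\log n$, there is a phrase network $\mathcal L$ with sentences of length $n$ and a vocabulary of at most $n^{1/\Lambda}$ words, with the following properties. Any two of its sentences are within edit distance $\rho n$. For every hypothesis $R$,*

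$$\hat L(\mathcal L,R)\ \ge\ \frac n2\cdot\frac{x}{1+x},\qquad x=c_0\,\rho\sqrt{\frac{\log n}{\Lambda}}.$$

Every sentence of this network has true risk at most $\rho n$. When $x$ is large, the recursion does essentially no better than comparing sentences position by position. The error can also corrupt the decoded output.

**Theorem 2.** *Fix $0<\sigma<1/2$ and let $\rho=(\log n)^{-\sigma}$. For all large $n$ there is a lattice of width at most 3, with sentences of length $n$ and a vocabulary of size $n^{o(1)}$, such that:*

- *some sentence has true risk at most $\rho n$;*
- *every hypothesis has $\hat L\ge(1/2-o(1))n$;*
- *every minimizer of $\hat L$ has true risk at least $(1/2-o(1))n$, and so does the output of the decoder of [18].*

Our upper bounds make no assumption about the vocabulary or the arc weights.

**Theorem 3.** *Let $|R|=n$ and $L(\mathcal L,R)\le\rho n$.*

*(a) For every lattice,* $\ \hat L(\mathcal L,R)\le C\Lambda^7\rho n\,(\log n)^{2/3}$.

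*(b) For a lattice of width $w$,* $\ \hat L(\mathcal L,R)\le C\Lambda^7\rho n\,(\log n)^{1/2}(\log 2w)^{1/4}$.

A minimizer $\hat R$ of $\hat L$ satisfies $L(\mathcal L,\hat R)\le\hat L(\mathcal L,\hat R)\le\hat L(\mathcal L,R)$. Theorems 2 and 3 therefore give a threshold.

**Corollary 1.** *Fix $\sigma>0$, and suppose a hypothesis $R$ of length $n$ has true risk at most $n(\log n)^{-\sigma}$. If $\sigma>2/3$, or if $\sigma>1/2$ and $\log 2w=(\log n)^{o(1)}$, then $\hat L(\mathcal L,R)=o(n)$ and every minimizer of $\hat L$ has true risk $o(n)$. If $\sigma<1/2$, both conclusions can fail at width 3.*

## 4. Lattices whose sentences are all close

Consider a row of similar blocks whose lengths grow by a factor $e^\beta$ up to a central block, and then shrink again. The left blocks have one colour and the right blocks another. A change in the colour of the central block can be absorbed by matching each block to its neighbour, which stretches or compresses it by about $\beta$.

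We repeat this pattern inside every block, to depth $h$. The stretches at different depths have different signs, so their combined cost per word is about $\beta\sqrt h$. The central blocks, however, cover a fraction of about $\min(1,\beta h)$ of the sentence. The recursion learns their colours too late to stretch anything, and pays for a constant fraction of them.

Formally, put

$$p_k=p_0e^{-\beta|k|}\quad(k\in\mathbb Z),\qquad p_0=\tanh(\beta/2),$$

so that $\sum_kp_k=1$. Divide $(0,1)$ into consecutive open cells of lengths $p_k$. Divide each cell in the same proportions, and continue to depth $h$. A cell at depth $j$ has an address in $\mathbb Z^j$. The cells at depth $h$ are *leaves*. They lie in lexicographic order, and leaf $\mathbf k$ has length $p(\mathbf k)=\prod_jp_{k_j}$.

Place word position $t\in\{1,\dots,n\}$ at the point $(t-\vartheta)/n$. We choose $\vartheta\in(0,1)$ so that no position is one of the countably many cell endpoints.

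A *choice* $\omega$ assigns a bit $\omega(u)$ to each address $u$ of length $0,\dots,h-1$ that has no zero entry. For all other addresses, $\omega(u)=0$. Define

$$T_\omega(\mathbf k)_j=k_j+\omega(k_1,\dots,k_{j-1}). \tag{3}$$

This is an order-preserving bijection of $\mathbb Z^h$. The vocabulary is $\{0,1\}^h$. At every position in leaf $\mathbf k$, the sentence $W^\omega$ has the word whose $j$-th bit is 1 exactly when $T_\omega(\mathbf k)_j\ge1$.

The bit $\omega(u)$ affects only the words in the cell $(u,0)$, where it equals their $(|u|+1)$-th bit. These cells are disjoint as $u$ ranges over addresses without zeros. With independent fair bits, the sentences $W^\omega$ therefore form a phrase network. Its slots are those cells $(u,0)$ that contain a position.

## 5. The recursion as an online alignment

For the upper bounds we reverse time. Let $\bar R$ be $R$ reversed. Let $X_1,X_2,\dots$ be the words met when a path is sampled backwards. We pad this sequence with a new word or truncate it, to obtain a string $X$ of length $n$. Let $\mathcal F_t$ record the arcs up to and including the one that carries the $t$-th word, or the whole path if there is no such arc.

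A *window* is a nonempty integer interval $I=(a,b]$, and $X_I$ is the corresponding part of $X$. An *online alignment* of $X_I$ to a string $S$ is a sequence

$$0=q_a\le q_{a+1}\le\dots\le q_b=|S|,$$

where each $q_t$ is $\mathcal F_t$-measurable. Its cost is $\sum_{t\in I}d(X_t,S(q_{t-1},q_t])$. Let $V_I(S)$ be the smallest expected cost given $\mathcal F_a$. It suffices to bound $V_{(0,n]}(\bar R)$.

We split windows recursively and use an offline alignment as a guide. The guide depends on future words, so we replace it by a sample from its posterior. The cost of this replacement is controlled by the information that the window reveals about the guide. The slope of the guide cannot change much at every scale, and this limits the total information, suitably weighted, to about $\rho n\sqrt{\log n}$.

The cost also depends on how much the function $V$ for the second part of a window changes when the first part is read. For arbitrary lattices we charge these changes to a convex potential. For narrow lattices we use the fact that a node can remember only $\log w$ bits.

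## 6. Conclusions

We have shown that a vanishing expected error rate does not ensure that the recursion, or its minimizer, is accurate. For lattices of polylogarithmic width the critical rate is $(\log n)^{-1/2+o(1)}$. For unrestricted lattices we have not determined the critical exponent, which we place between $1/2$ and $2/3$. Our bounds also lose powers of $\Lambda$, so they are not sharp at extremely small error rates.

The counterexamples are very long and highly repetitive, and they do not conflict with the measurements in [18]. They show that the accuracy seen there depends on properties of the data beyond a low error rate, a small width and independent confusions.

## Appendix A. Proofs of the lower bounds

**Lemma 1.** *If the slots of a phrase network contain $M$ positions in total, then $\hat L(\mathcal L,R)\ge M/2$ for every $R$.*

*Proof of Lemma 1.* Put $m(v)=\min_q\alpha'(v,q)$. This is zero at the start node and does not decrease across a fixed word.

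Consider a slot from $u$ to $v$, with phrases $A$ and $B$ of length $\ell$. Apply (2) along both branches. For each $q$ we obtain suffixes $S,S'$ of $R(0,q]$ such that

$$\alpha'(v,q)\ge m(u)+\tfrac12\big(d(A,S)+d(B,S')\big).$$

By symmetry we may assume that $S$ is a suffix of $S'$. Suppose $k$ positions of $S$ hold a word that occurs in $A$. Then $d(A,S)\ge\ell-k$. None of these positions can match a word of $B$, so $d(B,S')\ge k$. Hence $m(v)\ge m(u)+\ell/2$, and we sum over the slots. □

We now fix the parameters of Section 4:

$$h=\Big\lfloor\frac{\log n}{C_0\Lambda}\Big\rfloor,\qquad \beta=\frac{\rho}{18\sqrt h},\qquad Q=\Big\lceil\frac1\beta\ln\frac{2h}{\beta^2}\Big\rceil.$$

Here $C_0$ is a large constant, and taking $c_0\le1/C_0$ ensures $h\ge1$.

Call a leaf *large* if all its entries have absolute value at most $Q$. Each of $h$, $1/\beta$ and $Q$ is at most $2^{C\Lambda}$, with $C$ independent of $C_0$. So for large enough $C_0$ the number of large leaves is $(2Q+1)^h\le\beta^2n/2$. The remaining leaves have total length at most $he^{-\beta Q}\le\beta^2/2$. Consequently, whenever $0\le z_{\mathbf k}\le p(\mathbf k)$,

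$$\sum_{\mathbf k\text{ large}}(nz_{\mathbf k}-1)\ \ge\ n\sum_{\mathbf k}z_{\mathbf k}-\beta^2n. \tag{A.1}$$

We use this together with the fact that a cell of length $z$ contains at least $nz-1$ positions.

**Lemma 2.** *Any two sentences of the network are within distance $\rho n$, and its slots contain*

$$M\ge n\big(1-e^{-\beta h/3}-\beta^2\big) \tag{A.2}$$

*positions.*

*Proof of Lemma 2.* A leaf lies in a slot cell exactly when its address contains a zero. Such leaves have total length $1-(1-p_0)^h$. Since $p_0\ge\beta/3$, (A.2) follows from (A.1).

Next fix any choice $\omega$ and write $T=T_\omega$. We have

$$\sum_k\frac{p_{k+1}^2}{p_k}=1+\sum_k\frac{(p_{k+1}-p_k)^2}{p_k}\le1+(e^\beta-1)^2\le1+2\beta^2.$$

Summing over $k_h$, then over $k_{h-1}$, and so on, gives $\sum_{\mathbf k}p(T\mathbf k)^2/p(\mathbf k)\le(1+2\beta^2)^h$. By Cauchy–Schwarz,

$$\sum_{\mathbf k}|p(T\mathbf k)-p(\mathbf k)|\le\sqrt{(1+2\beta^2)^h-1}\le2\beta\sqrt h.$$

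So the numbers $z_{\mathbf k}=\min\{p(\mathbf k),p(T\mathbf k)\}$ sum to at least $1-\beta\sqrt h$.

Let $W^{\mathbf 0}$ be the sentence of the all-zero choice. The word of $W^\omega$ in leaf $\mathbf k$ equals the word of $W^{\mathbf 0}$ in leaf $T\mathbf k$, and $T$ preserves order. By (A.1), the two sentences have a common subsequence of length at least $n(1-\beta\sqrt h-\beta^2)$. Thus $d(W^\omega,W^{\mathbf 0})\le4n\beta\sqrt h\le\rho n/2$, and the triangle inequality finishes the proof. □

*Proof of Theorem 1.* The vocabulary has $2^h\le n^{1/\Lambda}$ words. Put $y=\beta h/3$. We claim that

$$\beta^2\le\frac{y}{(1+y)(2+y)}.$$

For $y\le1$ the right side is at least $y/6\ge\beta/18\ge\beta^2$. For $y\ge1$ it is at least $1/(2\beta h)\ge\beta^2$. Since $1-e^{-y}\ge y/(1+y)$, (A.2) now gives $M\ge ny/(2+y)$. Finally, $y/2=\rho\sqrt h/108\ge x$ when $c_0$ is small enough. Lemmas 1 and 2 give the result. □

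*Proof of Theorem 2.* Build the network $\mathcal L$ with $\rho/2$ in place of $\rho$. For large $n$ we have $\beta h\ge(\log n)^{(1/2-\sigma)/2}$, so (A.2) gives $n-M=o(\rho n)$.

Let $Z$ agree with $W^{\mathbf 0}$ at even positions, and with the sentence of the all-one choice at odd positions. Aligning position by position in (2) shows that $\hat L(\mathcal L,Z)\le M/2$. By Lemma 1, $Z$ minimizes $\hat L(\mathcal L,\cdot)$.

Form $\mathcal L^+$ by adding a separate path labelled $Z$, with posterior $\pi=\rho/2$. Its width is at most 3, the sentence $W^{\mathbf 0}$ has risk at most $\rho n$, and

$$\hat L(\mathcal L^+,R)=(1-\pi)\hat L(\mathcal L,R)+\pi\,d(Z,R).$$

This is always at least $(1/2-o(1))n$, and $Z$ is its unique minimizer.

Each slot has at most $p_0n+1\le\beta n$ positions, so there are at least $1/(2\beta)\ge1/\pi$ slots. Each old path thus has posterior at most $2^{-1/\pi}<\pi$, and $Z$ is the most probable path. The decoder of [18] starts from that path and never increases $\hat L$ [18, Corollary 2]. It therefore outputs $Z$.

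It remains to show that $Z$ is far from every $W^\omega$. Count the adjacent pairs of unequal words in a sentence. One edit changes this count by at most 2. All but $2\beta^2n$ adjacent pairs of positions lie within one large leaf. The count is therefore at most $2\beta^2n$ for $W^\omega$, and at least $M-2\beta^2n-1$ for $Z$. Hence $d(Z,W^\omega)\ge(1/2-o(1))n$ for every $\omega$. □

## Appendix B. Bound for arbitrary lattices

We use the notation of Section 5 and the hypothesis of Theorem 3. All random variables take finitely many values. Entropy $H$ and mutual information $\mathrm{MI}$ are in nats. Put

$$g=\lceil\Lambda\rceil+1,\qquad\gamma=2^{-g},$$

so that $\gamma\le1/8$ and $\gamma\log n\le\rho$. A Lipschitz condition on a function of strings always refers to $d$.

**Lemma 3.**

*(i) Each $V_I$ is 1-Lipschitz.*

*(ii) If $I=(a,b]$ is cut into consecutive windows $I_1,I_2$, then for all strings $S,S'$,*

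$$V_I(SS')\le V_{I_1}(S)+E[V_{I_2}(S')\,|\,\mathcal F_a].$$

*(iii)* $\hat L(\mathcal L,R)\le V_{(0,n]}(\bar R)+\rho n$.

*Proof of Lemma 3.* An online alignment cuts $S$ into pieces. A single edit of $S$ can be made in the first piece that reaches its location. This keeps the alignment online and changes its cost by at most 1, which proves (i). Concatenating two online alignments proves (ii).

For (iii), consider any rule that chooses the index $p$ in (2) from the arcs seen so far. Bound each minimum in (2) by the chosen term and iterate. This shows that $\hat L$ is at most the expected cost of the rule, where each word of $R$ left over at the start node costs 1.

Now follow an optimal online alignment of $X$, giving empty pieces to empty labels and to words after the $n$-th. If the sampled sentence $W$ is shorter than $n$, the leftover words of $R$ cost no more than the padding did. If it is longer, the extra cost is $|W|-n\le d(W,R)$. □

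We next construct the guide.

**Lemma 4.** *There is a sequence $0=Y_0\le\dots\le Y_n\le n$, determined by $X$, with increments in $\{0,1,2\}$, such that the costs $c_t=d(X_t,\bar R(Y_{t-1},Y_t])$ satisfy*

$$|Y_t-Y_{t-1}-1|\le c_t\le2,\qquad E\sum_tc_t\le10\rho n,\qquad E(n-Y_n)\le2\rho n.$$

*Proof of Lemma 4.* Let $k=d(X,\bar R)$. Padding or truncating $W$ costs at most $d(W,R)$, so $Ek\le2\rho n$. Take the cut points $Y^*_t$ of an optimal offline alignment, with $Y^*_0=0$ and $Y^*_n=n$. Then $\sum_t|Y^*_t-Y^*_{t-1}-1|\le k$.

Put $Y_t=\min\{Y^*_t,Y_{t-1}+2\}$. On a maximal run $(a,b]$ of times with $Y_t<Y^*_t$, we have $2(b-a)\le Y^*_b-Y^*_a$. There are therefore at most $k$ such times in total. At most $2k$ pieces are changed, and each new piece costs at most 2, so $\sum_t c_t\le5k$. Also $n-Y_n\le\sum_t(Y^*_t-Y^*_{t-1}-2)^+\le k$. □

**Lemma 5.** *For each integer power of two $r\in[\gamma,2n]$ there is a real sequence $Y^r$, determined by $Y$, with $\max_t|Y^r_t-Y_t|\le r$. These sequences satisfy*

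$$\sum_r r\,H(Y^r)\le C\Lambda^4\rho n\sqrt{\log n}.$$

*Proof of Lemma 5.* Let $O$ be the piecewise linear interpolation of $Y_t-t$. After time $n$, let it return to zero at unit speed and stay there. It is then 1-Lipschitz and supported in $[0,n']$, where $n'\in[2n,4n)$ is a power of two. Its derivative $f$ satisfies $E\int|f|\le12\rho n$.

For a dyadic interval $D\subseteq[0,n']$, let $\mu_D$ be the value of $O$ at the midpoint minus the average of its values at the ends. Let $f_j$ be the average of $f$ over the dyadic intervals of length $n'2^{-j}$. Then $\sum_D|\mu_D|=\frac12\sum_j\int|f_{j+1}-f_j|$, and only $\log n'$ terms can be nonzero.

Let $u$ be $f^++\rho$ or $f^-+\rho$, with averages $u_j$. From $(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y$ we obtain

$$\sum_j\int\big(\sqrt{u_{j+1}}-\sqrt{u_j}\big)^2\le\int u\ln\frac u{u_0}\le\ln\frac2\rho\int u.$$

Cauchy–Schwarz gives $\sum_j\int|u_{j+1}-u_j|\le2\sqrt{\log n'\,\ln(2/\rho)}\int u$. Hence

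$$E\sum_D|\mu_D|\le C\rho n\sqrt{\Lambda\log n}. \tag{B.1}$$

Now fix $r$. The linear interpolation of $O$ on the grid of spacing $r$ is within $r/2$ of $O$. It is determined by two sets of numbers:

- the values of $O$ at the multiples of $r/\gamma$ inside $(0,n')$;
- the coefficients $\mu_D$ with $r<|D|\le r/\gamma$.

Round each number towards zero to a multiple of $r'=r/(2g+2)$. The interpolation moves by at most $(g+1)r'=r/2$. Adding $t$ to the result defines $Y^r_t$.

The first set has at most $\gamma n'/r$ members. Given its predecessor, each has at most $Cg/\gamma$ possible values, so together they have entropy at most $C\Lambda\gamma n/r$.

The second set has at most $n'/r$ members. For an integer variable $Z$, comparison with the distribution proportional to $\gamma^{|z|}$ gives $H(Z)\le\ln(1/\gamma)E|Z|+3\gamma$. We apply this to each rounded $\mu_D/r'$, and find

$$rH(Y^r)\le C\Lambda\gamma n+C\Lambda^2\sum_{r<|D|\le r/\gamma}E|\mu_D|.$$

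There are at most $\log n+g+2$ values of $r$, and each $D$ occurs for at most $g$ of them. The lemma follows from (B.1). □

We now build a tree of windows with root $(0,n]$. A window $I=(a,b]$ of length $\ell\ge2$ is cut into $I_1=(a,m]$ and $I_2=(m,b]$, where $\ell/4\le m-a\le3\ell/4$. In this appendix the cuts are arbitrary but fixed. Each position lies in at most $3\log n$ windows. Define

$$S_I=\bar R(Y_a,Y_b],\qquad N_I=\sum_{t\in I}c_t\ \ge\ d(X_I,S_I),$$

$$J_I=\gamma\ell+\Lambda\sum_{\gamma\ell/2<r\le\ell}r\ \mathrm{MI}\big(Y^r,Y^{2r};\mathcal F_b\,\big|\,\mathcal F_a\big),$$

where $r$ runs over powers of two.

By the chain rule, each mutual information above is a sum of nonnegative terms, one for each $t\in I$. Over all $t\le n$ these terms total at most $H(Y^r)+H(Y^{2r})$. For fixed $r$, each position lies in at most $C\Lambda$ windows that use $r$. Lemmas 4 and 5 therefore give

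$$\sum_IEN_I\le30\rho n\log n,\qquad \mathcal J:=\sum_IJ_I\le C\Lambda^6\rho n\sqrt{\log n}. \tag{B.2}$$

When working in a window $I=(a,b]$, let $\tilde Y$ have the same law as $Y$ given $\mathcal F_a$, and be independent of the path given $\mathcal F_a$. For $K\subseteq I$, define $\tilde S_K$ from $\tilde Y$ as $S_K$ is defined from $Y$. The next lemma bounds the effect of exchanging the two.

**Lemma 6.** *Let $K\subseteq I$ be a window. Let $F$ be an $\mathcal F_b$-measurable function on the substrings of $\bar R$ of length at most $2|K|$. Suppose $F$ is 4-Lipschitz and $|F|\le8\ell$. Then for $0<\eta\le1$,*

$$\big|EF(\tilde S_K)-EF(S_K)\big|\le\eta\,E|F(\tilde S_K)|+CJ_I/\eta.$$

*Proof of Lemma 6.* After dividing by 4, we may assume that $F$ is 1-Lipschitz and $|F|\le2\ell$. As a function of the two endpoints of a substring, $F$ is 1-Lipschitz in the $\ell_1$ norm. Extend it to $\mathbb R^2$ with the same constant. Write $F^*$ for its value at the endpoints given by the guide.

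For $\gamma\ell/2<r\le\ell$, evaluate $F$ at the endpoints given by $Y^r$. Move the result towards zero by $2r$, stopping at zero, and call it $F_r$. For the first power of two above $\ell$, put $F_r=0$. In all cases

$$|F_r|\le|F^*|,\qquad|F_r-F^*|\le4r.$$

So $\Delta_r=F_r-F_{2r}$ satisfies $|\Delta_r|\le12r$ and $\Delta_r^2\le24r|F^*|$. The sum of the $\Delta_r$ is within $4\gamma\ell$ of $F^*$.

Let $P$ be the joint law of the path up to time $b$ and the pair $(Y^r,Y^{2r})$. Let $\tilde P$ be the corresponding law with $\tilde Y$ in place of $Y$. The divergence $\mathrm{KL}(P\|\tilde P)$ is the mutual information $i_r$ that appears in $J_I$, and it is at least $\sum(\sqrt P-\sqrt{\tilde P})^2$. Since

$$|P-\tilde P|\le2\sqrt{\tilde P}\,\big|\sqrt P-\sqrt{\tilde P}\big|+\big(\sqrt P-\sqrt{\tilde P}\big)^2,$$

Cauchy–Schwarz gives

$$|E_P\Delta_r-E_{\tilde P}\Delta_r|\le2\sqrt{24\,r\,i_r\,E|F(\tilde S_K)|}+12\,r\,i_r.$$

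Summing over the at most $C\Lambda$ values of $r$ bounds the left side of the lemma by $C\sqrt{J_IE|F(\tilde S_K)|}+CJ_I$. This implies the claim. □

As a first use, let $\theta\in[0,1]$ be $\mathcal F_b$-measurable. Taking $F(S)=\theta\,d(X_K,S)$ and $\eta=1/2$ gives

$$E\big[\theta\,d(X_K,\tilde S_K)\big]\le2E[\theta N_K]+CJ_I. \tag{B.3}$$

In particular, with $\theta=1$ and $K=I$,

$$E\,d(S_I,\tilde S_I)\le3EN_I+CJ_I. \tag{B.4}$$

For a window of length one, (B.3) also gives

$$EV_I(S_I)=E\,d(X_I,\tilde S_I)\le2EN_I+CJ_I. \tag{B.5}$$

*Proof of Theorem 3(a).* We proceed in three steps.

*A) The potential.* Put $\lambda=\ln(1+2/\gamma)\le C\Lambda$. Let $\psi$ be the even convex function with $\psi(0)=\psi'(0)=0$ and

$$\psi''(x)=\frac1{\lambda(\gamma+|x|)}\quad(|x|\le2),\qquad\psi''(x)=0\quad(|x|>2).$$

Then $|\psi'|\le1$. Write $\psi_\ell(x)=\ell\psi(x/\ell)$ and $\phi_\ell(x)=x+\psi_\ell(x)$. The function $\phi_\ell$ is nondecreasing and 2-Lipschitz, and convexity gives

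$$\phi_{\ell_1+\ell_2}(x+y)\le\phi_{\ell_1}(x)+\phi_{\ell_2}(y). \tag{B.6}$$

Define

$$\Phi_I=\min_M E\big[M+\phi_\ell(V_I(S_I)-M)\big]=EV_I(S_I)+\min_ME\,\psi_\ell\big(V_I(S_I)-M\big),$$

where $M$ ranges over $\mathcal F_a$-measurable variables. Let $M_I$ attain the minimum, and put $G_I=V_I-M_I$.

Given $\mathcal F_a$, the value $M_I$ lies between the extreme values of $V_I(S_I)$. By Lemma 3(i), $|G_I(S)|\le2\ell$ whenever $|S|\le2\ell$. Comparing $M_I$ with the conditional mean of $V_I(S_I)$, and using (B.4), gives

$$E\,\psi_\ell(G_I(S_I))\le3EN_I+CJ_I. \tag{B.7}$$

Since $\psi'(\gamma)=(\ln2)/\lambda$, we have $|x|\le C\Lambda\psi_\ell(x)+2\gamma\ell$. Thus

$$E|G_I(S_I)|\le C\Lambda(EN_I+J_I). \tag{B.8}$$

*B) One cut.* Write $G=G_{I_2}$, $\bar G(S)=E[G(S)|\mathcal F_a]$ and $\phi=\phi_{|I_2|}$. In the definition of $\Phi_I$, try $M=M_{I_1}+E[M_{I_2}|\mathcal F_a]$. Lemma 3(ii) gives

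$$V_I(S_I)-M\le G_{I_1}(S_{I_1})+\bar G(S_{I_2}).$$

By monotonicity and (B.6),

$$\Phi_I\le\Phi_{I_1}+\Phi_{I_2}-EF(S_{I_2}),\qquad F=\phi(G)-\phi(\bar G). \tag{B.9}$$

This $F$ satisfies the hypotheses of Lemma 6 with $K=I_2$.

Put $x=G(\tilde S_{I_2})$, $\bar x=\bar G(\tilde S_{I_2})$ and $z=\gamma\ell+|x|+|\bar x|$. Conditional independence gives $\bar x=E[x\,|\,\mathcal F_a,\tilde Y]$. Between $x$ and $\bar x$ we have $\phi''\ge1/(\lambda z)$. In the Taylor expansion about $\bar x$ the linear term has mean zero, so

$$EF(\tilde S_{I_2})\ge E\,\frac{(x-\bar x)^2}{2\lambda z}.$$

On the other hand,

$$\eta|F(\tilde S_{I_2})|\le2\eta|x-\bar x|\le\frac{(x-\bar x)^2}{2\lambda z}+2\lambda\eta^2z.$$

Together with Lemma 6, these two inequalities give

$$-EF(S_{I_2})\le2\lambda\eta^2Ez+CJ_I/\eta.$$

We have $Ez\le\gamma\ell+2E|x|$. Lemma 6, applied to $|G|$ with $\eta=1/2$, gives $E|x|\le2E|G(S_{I_2})|+CJ_I$. Using (B.8) and (B.9), we conclude that

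$$\Phi_I\le\Phi_{I_1}+\Phi_{I_2}+C\Lambda^2\eta^2\big(EN_{I_2}+J_{I_2}+J_I\big)+CJ_I/\eta. \tag{B.10}$$

*C) Summation.* By (B.5) and (B.7), the potentials of the windows of length one total at most $C(\rho n+\mathcal J)$. By Lemmas 3 and 4,

$$\hat L(\mathcal L,R)\le EV_{(0,n]}(S_{(0,n]})+3\rho n\le\Phi_{(0,n]}+3\rho n. \tag{B.11}$$

Sum (B.10) over the tree, with $\eta=\Lambda^{-1}(\log n)^{-1/6}$. By (B.2),

$$\hat L(\mathcal L,R)\le C\rho n(\log n)^{2/3}+C\Lambda(\log n)^{1/6}\mathcal J\le C\Lambda^7\rho n(\log n)^{2/3}.\qquad\square$$

## Appendix C. Bound for narrow lattices

We now choose each cut uniformly among its allowed values, independently of the path. A window of length $\ell\ge2$ has at least $\ell/3$ allowed cuts. The results of Appendix B hold for every resulting tree.

The nodes $s_0,s_1,\dots$ form a Markov chain. For a window $I=(a,b]$ with cut $m$, put

$$t_I=m+\lfloor\gamma\ell\rfloor<b,\qquad K_I=(t_I,b].$$

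Let $\theta_I\in[0,1]$ be the total variation distance between the law of $s_m$ given $(s_a,s_{t_I})$ and its law given $s_a$. It measures how much the chain remembers about $s_m$ a short time after the cut. The next lemma shows that this memory is seldom large at many scales at once.

**Lemma 7.** *With the expectation taken over the tree and the path,*

$$E\sum_I\theta_I^2N_{K_I}\le C\Lambda^2\rho n\log2w.$$

*Proof of Lemma 7.* Let $\tau$ be an independent uniform position. Let $I^0\supseteq I^1\supseteq\cdots$ be the windows containing it, with the last one repeated forever. Let $\mathcal G_j$ record $I^0,\dots,I^j$ and the path up to the left end of $I^j$.

Put $k=3g$, so that $(3/4)^k\le\gamma$. Define

$$\xi_j=\theta_{I^j}^2\,\mathbf 1\big[I^{j+k}\subseteq K_{I^j}\big],\qquad\Theta=\sum_j\xi_j,$$

with $\xi_j=0$ when $|I^j|=1$. Then $0\le\xi_j\le1$, and $\xi_j$ is $\mathcal G_{j+k}$-measurable. The indicator excludes at most $\gamma|I|$ positions of each $K_I$. Hence

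$$E\sum_I\theta_I^2N_{K_I}\le nE[c_\tau\Theta]+6\rho n. \tag{C.1}$$

We claim that

$$E\Big[\sum_{i\ge j}\xi_i\,\Big|\,\mathcal G_j\Big]\le3k\ln w. \tag{C.2}$$

Condition on $\mathcal G_j$, and let $a_0$ be the left end of $I^j$. Then $\tau$ is uniform on $I^j$, the cuts inside $I^j$ are still random, and the chain starts from a known node at time $a_0$. Under this conditional law, define

$$H_t(x)=H\big(s_t\,\big|\,s_{\max(a_0,\,t-\lfloor x\rfloor)}\big).$$

By the Markov property $H_t$ is nondecreasing, and its values lie in $[0,\ln w]$.

For a window $I=(a,b]\subseteq I^j$ with a given cut, Pinsker's inequality yields

$$E\theta_I^2\le\mathrm{MI}(s_m;s_{t_I}|s_a)=H(s_{t_I}|s_a)-H(s_{t_I}|s_m)\le H_{t_I}(|I|)-H_{t_I}(\gamma|I|).$$

Each $t\in I$ is chosen as $t_I$ with probability at most $3/|I|$. The left side of (C.2) is therefore at most

$$\frac3{|I^j|}\sum_{t\in I^j}E\sum_{I:\ t\in I\subseteq I^j}\big(H_t(|I|)-H_t(\gamma|I|)\big).$$

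Nested windows that are $k$ or more generations apart have disjoint ranges $(\gamma|I|,|I|]$. The inner sum is thus at most $k\ln w$, which proves (C.2).

For an integer $p\ge1$ we have $\Theta^p\le p!\sum_{j_1\le\dots\le j_p}\xi_{j_1}\cdots\xi_{j_p}$. Given $\mathcal G_{j_{p-1}+k}$, the first $p-1$ factors are known, and the sum over $j_p$ has mean at most $B=k+3k\ln w$. Iterating gives $E\Theta^p\le p!\,B^p$.

Finally, take $p=g$. Since $c_\tau\le2$ and $Ec_\tau\le10\rho$, Hölder's inequality gives

$$E[c_\tau\Theta]\le C\rho^{1-1/g}gB\le C\Lambda^2\rho\log2w.$$

Substituting in (C.1) completes the proof. □

*Proof of Theorem 3(b).* Fix the tree and put $A_I=EV_I(S_I)$. Lemma 3(ii) gives

$$A_I-A_{I_1}-A_{I_2}\le EV_{I_2}(\tilde S_{I_2})-EV_{I_2}(S_{I_2}). \tag{C.3}$$

Write $t=t_I$ and $K=K_I$. For every string $S$,

$$\big|V_{I_2}(S)-E[V_K(S)|\mathcal F_m]\big|\le\gamma\ell. \tag{C.4}$$

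In one direction, give empty pieces to the first $t-m$ words. In the other, merge their pieces into the next piece. The total length of those pieces exceeds their cost by at most $t-m$.

By the Markov property, $V_K(S)=v(S,s_t)$ for some function $v$. Centre it by defining

$$u(S,s)=v(S,s)-E\big[v(X_K,s)\,\big|\,s_t=s\big].$$

This is 1-Lipschitz in $S$, and $|u(S,s)|\le E[d(X_K,S)\,|\,s_t=s]$. Now put

$$F(S)=\sum_s\big(P(s_t=s|\mathcal F_m)-P(s_t=s|\mathcal F_a)\big)\,u(S,s).$$

Up to the error in (C.4), $F(S)$ differs from $V_{I_2}(S)$ by a term that does not depend on $S$ and by an $\mathcal F_a$-measurable function of $S$. Neither affects the right side of (C.3). The function $F$ satisfies the hypotheses of Lemma 6 for the window $I_2$, so

$$A_I-A_{I_1}-A_{I_2}\le\eta\,E|F(\tilde S_{I_2})|+CJ_I/\eta. \tag{C.5}$$

By Bayes' rule and the definition of $\theta_I$, for each fixed $S$,

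$$E\big[\,|F(S)|\ \big|\ \mathcal F_a\big]\le2E\big[\theta_I|u(S,s_t)|\ \big|\ \mathcal F_a\big]\le2E\big[\theta_I\,d(X_K,S)\ \big|\ \mathcal F_a\big].$$

We may substitute $S=\tilde S_{I_2}$, since $\tilde Y$ is independent of the path given $\mathcal F_a$. The windows $K$ and $I_2$ differ in at most $\gamma\ell$ positions, so (B.3) gives

$$E|F(\tilde S_{I_2})|\le4E[\theta_IN_K]+CJ_I.$$

Sum (C.5) over the tree, using (B.5) for windows of length one and (B.11) for the root. Averaging over the cuts gives

$$\hat L(\mathcal L,R)\le C\rho n+4\eta\,E\sum_I\theta_IN_{K_I}+C\,E\mathcal J/\eta.$$

By Cauchy–Schwarz, (B.2) and Lemma 7,

$$E\sum_I\theta_IN_{K_I}\le C\Lambda\rho n\sqrt{\log n\,\log2w}.$$

Taking $\eta=(\log2w)^{-1/4}$ and using (B.2) once more proves the theorem. □
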